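\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\bfseries Remark}

\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\wP{\widetilde{\mathbb{P}}}
\def\wE{\widetilde{\mathbb{E}}}
\def\Po{\mathbb{P}^{\circ}}
\def\Eo{\mathbb{E}^{\circ}}
\def\PO{\mathcal{P}}
\def\BL{\mathcal{B}}
\def\bR{\mathbf{R}}
\def\bC{\mathbf{C}}
\def\arr{\mathfrak{a}}
\def\otau{\overline{\tau}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eqdist}{\stackrel{\text{\rm (d)}}{=}}

\begin{document}

\title{\Large\bf A short proof of the age-of-information distribution
formulas for bufferless systems with renewal input}
\author{Claude}
\date{Autonomous unpublished manuscript}
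\maketitle

\begin{abstract}
Kesidis, Konstantopoulos and Zazanis found the stationary laws of two
measures of freshness, the age of information and the new age of
information, for a bufferless server under pushout and under blocking.
Each of the four laws required its own computation. We obtain all four from
one short argument, which cuts the input at an accepted message and uses
no transforms. Looking forward from the cut gives the age, and looking
backward gives the new age. The input is renewal, with finite mean
interarrival time and a positive chance that a message fits into an
interarrival interval. Under blocking the mean processing time is finite,
as the steady state requires. The same two pathwise identities also recover
those authors' formulas for general stationary input. We correct one of their
side assertions: under blocking, the new age conditioned to be positive has a
density if and only if the interarrival time has one.
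\\[2mm]
{\footnotesize {\it Keywords and phrases.} {\sc Age of information;
bufferless system; Palm probability; renewal process; stochastic decomposition}}
\\[2mm]
{\footnotesize {\it AMS subject classification.} Primary 60G55, 60K05;
secondary 60K25}
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\subsection{Background}
A controller that relies on a remote sensor acts on the latest message it
has finished reading. Since a newer message supersedes an older one, such a
processor often stores nothing. When a message finds it busy, it either
drops the one in hand ({\bf\em pushout}, $\PO$) or refuses the newcomer
({\bf\em blocking}, $\BL$). The question is how stale its information is in
steady state.

\subsection{The two measures and earlier work}
Let $A_t$ be the latest arrival epoch up to time $t$, and let $A^*_t$ be the
latest arrival epoch among messages fully read by time $t$. The
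{\bf\em age of information} (AoI) and the {\bf\em new age of information}
(NAoI) are
\[
\alpha(t)=t-A_t^*,\qquad \beta(t)=A_t-A^*_t .
\]
The main result of Kesidis, Konstantopoulos and Zazanis \cite{KKZ} is the
stationary law of each measure under each policy, for renewal input. It is
stated in four parts, Theorems 2, 4, 6 and 8 of that paper. Each part is
deduced from its own cycle formula for stationary input (Theorems 1, 3, 5
and 7). Under pushout, the cycle is split by the d\'ecoupage de L\'evy,
geometric sums are evaluated, and a decomposition is recognized in the
resulting Laplace transform. Under blocking, the terms of the cycle formula
are evaluated one at a time by stopping-time and renewal arguments.

Other derivations exist for the AoI. Inoue, Masuyama, Takine and Tanaka
\cite{IMTT} express its law through those of the delay and the peak age. From
this they compute and factorize its transform for the preemptive LCFS queue,
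whose AoI is that of $\PO$ (their Theorem 26 and Corollary 27). Champati,
Al-Zubaidy and Gross \cite{CAG1} treat $\BL$ by a renewal-reward argument.
For the NAoI laws with general renewal input we know of no proof other than
that of \cite{KKZ}.

One ingredient of our proof, Lemma \ref{dual}, is not new. It replaces the age
by a forward waiting time. The identity of events behind it is in
\cite[Lemma 2]{CAG2}, and a worst-case counterpart is in \cite{Gunzel}.
Cao \cite[eq.\ (20) and Appendix A]{Cao} states the equality in law for
slotted FCFS queues with blocking and derives an age transform from it. At
capacity one, that transform is the slotted form of the AoI decomposition
for $\BL$. For this one part of the four, our argument is essentially Cao's,
in continuous time.

\subsection{Organization and contributions}
Our simplification is to cut time at \emph{accepted} messages, whether or not
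they are eventually read. Under both policies the past and the future are
independent at such a cut. The forward waiting time is then a past quantity
plus a future one, and this is the AoI decomposition. Until the next cut,
the NAoI depends on the past through a single number, and this gives its law.
In particular, we never integrate over a pushout cycle, and no transform has
to be factorized. The argument also gives the joint law of $\alpha$ and $\beta$.

Section \ref{defs} describes the model and Section \ref{outline} states the
theorem. The proof is in Section \ref{proof}. Sections \ref{po} and \ref{bl}
read off the formulas of \cite{KKZ} for each policy, and Section \ref{end}
has some further remarks. No result of \cite{KKZ} is used. The outside tools
are the ergodic theorem and the Palm inversion formula.

\section{The model}\label{defs}

\subsection{Notation}
For a positive random variable $X$ of finite mean, $\overline X$ denotes a
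variable with density $\P(X>x)/\E X$ on $(0,\infty)$. Its Laplace transform is
$(1-\E e^{-uX})/(u\,\E X)$. Test functions $f,g$ are measurable, finite and
nonnegative. Signed ones follow by linearity whenever the expectations exist.

\subsection{The two bufferless systems}
Message $n\in\Z$ arrives at $T_n$ and needs processing time $\sigma_n>0$. Here
$\tau_n=T_{n+1}-T_n>0$, $T_0\le0<T_1$, and $T_n\to\pm\infty$ as
$n\to\pm\infty$. Let $\chi_n$ indicate that message $n$ is accepted, and
$\psi_n$ that it is successful, i.e., read to the end. The policies are:
\begin{itemize}
\item[$\PO$:] $\chi_n=1$ always, and $\psi_n=1$ iff $\tau_n\ge\sigma_n$.
\item[$\BL$:] $\chi_n=1$ iff $T_m+\sigma_m\le T_n$ for every accepted $m<n$,
and $\psi_n=\chi_n$.
\end{itemize}
Under both policies,
\begin{equation}\label{succ}
\psi_n=1\iff \chi_n=1\text{ and no message is accepted during }
(T_n,T_n+\sigma_n).
\end{equation}
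The processes $\alpha$ and $\beta$ are defined through
\[
A_t=\max\{T_n:T_n\le t\},\qquad
A^*_t=\max\{T_n:\psi_n=1,\ T_n+\sigma_n\le t\}.
\]

\subsection{Stationarity and Palm probabilities}
The system is in \emph{steady state} under $\wP$ if the arrivals, marked by
$(\sigma_n,\chi_n,\psi_n)$, form a stationary point process of rate
$\lambda\in(0,\infty)$, and a.s.\ successful messages occur infinitely often in
both directions of time. The last condition is the one under which
\cite{KKZ} defines $\alpha$ and $\beta$. Let $\P$ be the Palm probability of
the arrivals, so that $T_0=0$ $\P$-a.s.

We use the following standard facts \cite[Chapter 1]{BB}. Let stationary marks
$\xi_n\in\{0,1\}$ select infinitely many arrivals in both directions, and
let $T^-<0<T^+$ be the selected epochs nearest to $0$ on either side. Then
$\P(\cdot\mid\xi_0=1)$ is invariant under moving the origin to $T^+$; in
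particular, it gives $-T^-$ and $T^+$ the same law. Moreover, for every
nonnegative measurable process $Z$ that is jointly stationary with the marked
arrivals,
\begin{equation}\label{inv}
\wE Z(0)=\lambda\,\E\Big[\xi_0\int_0^{T^+}Z(t)\,dt\Big]
=\lambda\,\E\Big[\xi_0\int_{T^-}^0Z(t)\,dt\Big].
\end{equation}
Taking $Z\equiv1$ shows that $\E[T^+\mid\xi_0=1]=1/(\lambda\P(\xi_0=1))<\infty$.
We mostly select the accepted messages, and we write
$\Po=\P(\cdot\mid\chi_0=1)$.

\subsection{Renewal input}
The \emph{renewal assumptions} are the following. Under $\P$, the sequences
$(\tau_n)$ and $(\sigma_n)$ are independent of each other and i.i.d., with generic
pair $(\tau,\sigma)$, and
\[
\E\tau<\infty,\qquad \P(\tau\ge\sigma)>0,\qquad
\text{and, for $\BL$ only,}\quad \E\sigma<\infty .
\]
We first check that the steady state exists. For $\BL$ this is a classical
renovation argument, for which \cite{KKZ} refers to \cite[Chapter 2]{BB}.

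\begin{lemma}\label{steady}
Under the renewal assumptions each system has a unique steady state. In it,
$\chi_n$ and $\psi_{n-1}$ are functions of $(\tau_m,\sigma_m)_{m<n}$.
\end{lemma}

\begin{proof}
For $\PO$ this is clear. For $\BL$, let
$E_n=\{T_m+\sigma_m\le T_n\text{ for all }m<n\}$. By the strong law,
$(T_m+\sigma_m)/|m|\to-\E\tau$ as $m\to-\infty$, so
$L=\sup_{m<0}(T_m+\sigma_m)$ is finite. Choose $\epsilon>0$ with
$\P(\tau\ge\sigma\vee\epsilon)>0$, and then $n\ge1$ with $\P(L\le n\epsilon)>0$.
The independent events $\{L\le n\epsilon\}$ and
$\{\tau_m\ge\sigma_m\vee\epsilon,\ 0\le m<n\}$ together imply $E_n$, so
$\P(E_n)>0$. By ergodicity, $E_k$ occurs for infinitely many $k$ in both
directions. On $E_k$, message $k$ is accepted whatever happened earlier, and
the rule $\BL$ determines each later decision from the input preceding it.
These recursions agree for different $k$, and they define the only solution.
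\end{proof}

\section{Outline of the results}\label{outline}

\subsection{The decomposition and representation theorem}
Call $(\tau_n,\sigma_n)_{n<0}$ the \emph{past} and $(\tau_n,\sigma_n)_{n\ge0}$ the
\emph{future}. With $T_0=0$, define these functions of the future:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c|c}
 & N & K & X=T_K & \bR & \bC\\ \hline
\PO & \min\{n\ge0:\tau_n\ge\sigma_n\} & 1 & \tau_0 & T_N+\sigma_N & T_{N+1}\\
\BL & \min\{n\ge1:T_n\ge\sigma_0\} & N & T_N & \sigma_0 & T_N
\end{array}
\]
If message $0$ is accepted, then the next accepted message is $K$ and it arrives
at $X$. The first successful reading after time $0$ ends at $\bR$, and $\bC$ is the
first arrival epoch at or after $\bR$. In \cite{KKZ}, the typical \emph{reading
interval} and \emph{cycle} are $\bR$ and $\bC$ conditioned on message $0$
finding the server idle. For renewal input that event depends on the past
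alone, so the conditioning does not change their laws.

\begin{theorem}\label{main}
Consider $\PO$ or $\BL$ under the renewal assumptions. Then
$\E X=\E\tau\,\E K<\infty$. Let $(Y,S)$ have the law given by
\begin{equation}\label{YS}
\E g(Y,S)=\frac1{\E K}\,\E\sum_{i=0}^{K-1}g(T_i,\sigma_0).
\end{equation}
Under $\wP$,
\begin{align}
\alpha(0)&\eqdist \overline X+\bR, \label{A}\\
\big(\alpha(0)-\beta(0),\ \beta(0)\big)&\eqdist
\big(\otau,\ Y+\bC\,\1\{Y+\otau<S\}\big), \label{B}
\end{align}
where $\overline X$, $\bR$, $\otau$, $\bC$ and the pair $(Y,S)$ on the right are
taken independent.
\end{theorem}

Thus $\alpha(0)\eqdist\otau+\bR$ for $\PO$ and
$\alpha(0)\eqdist\overline\bC+\sigma$ for $\BL$. For $\PO$ we have
$(Y,S)=(0,\sigma)$, so $\beta(0)\eqdist\bC\,\1\{\otau<\sigma\}$.

\subsection{A guide to the correspondence with the original statements}
Corollary \ref{corP} gives Theorems 2 and 4 of \cite{KKZ}, and Corollary
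\ref{corB} gives Theorems 6 and 8. Propositions \ref{propP} and \ref{propB}
give Theorems 1, 3, 5 and 7; they are not needed for the renewal results.
Our statements differ from the originals in three places.
\begin{enumerate}
\item The condition $\E\sigma<\infty$ for $\BL$ is implicit in \cite{KKZ}.
That paper works with a steady state in which $\chi_0$ depends only on the
past, and then \eqref{inv} gives
$1=\lambda\E[\chi_0X]\ge\lambda\P(\chi_0=1)\,\E\sigma$.
\item A tie $\tau_n=\sigma_n$ counts as a success, as in the definitions of
\cite{KKZ}. Some pushout formulas there are printed with $\tau>\sigma$ and its
complement. They agree with ours when ties have probability zero, and should
be read as ours otherwise.
\item Theorem 8 of \cite{KKZ} ends by asserting that $\beta(0)$, given that it
is positive, is absolutely continuous. This is false in general: if
$\tau\equiv1$ and $\sigma$ is exponential, then $\beta(0)$ is integer-valued.
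Corollary \ref{ac} determines exactly when it holds.
\end{enumerate}

\section{Both systems at once}\label{proof}
Under $\Po$, let $X^-$ be the distance from $0$ back to the previous accepted
arrival, and let $\Gamma$ be the distance back to the previous successful arrival.
For renewal input, Lemma \ref{steady} shows that $\chi_0$, $X^-$ and $\Gamma$ are
functions of the past. Hence
\begin{equation}\label{cut}
\text{under $\Po$, the future has its $\P$-law and is independent of }
(X^-,\Gamma).
\end{equation}
In particular, $X^-\eqdist X$ and $\lambda\P(\chi_0=1)=1/\E X>0$.

\subsection{The age of information}
Let $\gamma(t)=\min\{T_n+\sigma_n: T_n\ge t,\ \psi_n=1\}-t$. This is the wait
until some message arriving at or after $t$ has been read.

\begin{lemma}[cf.\ \cite{CAG2,Cao}]\label{dual}
In any steady state, $\alpha(0)\eqdist\gamma(0)$ under $\wP$.
\end{lemma}

\begin{proof}
For $x\ge0$, the events $\{\alpha(x)\le x\}$ and $\{\gamma(0)\le x\}$ both say
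that some message arrives and is fully read within $[0,x]$. By stationarity,
$\alpha(x)\eqdist\alpha(0)$.
\end{proof}

\begin{proof}[Proof of \eqref{A}]
Under $\Po$ nothing is accepted during $(-X^-,0)$, so $\gamma(-s)=s+\bR$ for
$0\le s<X^-$. The second form of \eqref{inv} with $\xi=\chi$, followed by
\eqref{cut}, gives
\[
\wE f(\gamma(0))=\frac1{\E X}\,\Eo\int_0^{X^-}f(s+\bR)\,ds
=\int_0^\infty\frac{\P(X>s)}{\E X}\,\E f(s+\bR)\,ds .
\]
Now apply Lemma \ref{dual}.
\end{proof}

\subsection{The new age of information}

\begin{lemma}\label{path}
In any steady state, $\Po$-a.s., for $0\le i<K$, $0\le s<\tau_i$ and $t=T_i+s$,
\[
\alpha(t)-\beta(t)=s,\qquad \beta(t)=T_i+\Gamma\,\1\{t<\sigma_0\}.
\]
\end{lemma}

\begin{proof}
Clearly $A_t=T_i$. Nothing is accepted during $(0,t]$. By \eqref{succ}, all
earlier successful messages have been read by time $0$, and message $0$ has
been read by time $t$ iff $\sigma_0\le t$. So $A^*_t=-\Gamma\,\1\{t<\sigma_0\}$.
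\end{proof}

\begin{proof}[Proof of \eqref{B}]
First, $\Gamma\eqdist\bC$ under $\Po$. For $\BL$ this is $X^-\eqdist X$. For $\PO$,
$\Gamma$ adds up $\tau_{-1},\tau_{-2},\dots$ and $\bC$ adds up
$\tau_0,\tau_1,\dots$, in each case through the first term with
$\tau_n\ge\sigma_n$; and the pairs $(\tau_n,\sigma_n)$ are i.i.d.

Next, by \eqref{inv} with $\xi=\chi$ and Lemma \ref{path},
\begin{multline*}
\wE f\big(\alpha(0)-\beta(0),\beta(0)\big)\\
=\frac1{\E X}\sum_{i\ge0}\Eo\int_0^\infty\1\{i<K\}\,
f\big(s,\ T_i+\Gamma\,\1\{T_i+s<\sigma_0\}\big)\,\1\{s<\tau_i\}\,ds .
\end{multline*}
The event $\{i<K\}$ is deterministic for $\PO$ and equals $\{T_i<\sigma_0\}$ for
$\BL$. So $\tau_i$ is independent of the other variables in the $i$th term,
and we may replace $\1\{s<\tau_i\}\,ds$ by $\E\tau\,\P(\otau\in ds)$. Taking $f=1$
gives $\E X=\E\tau\,\E K$. Since $\Gamma$ is independent of the future,
\eqref{YS} now turns the right side into
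$\E f(\otau,\,Y+\bC\,\1\{Y+\otau<S\})$.
\end{proof}

This proves Theorem \ref{main}.

\section{The pushout system}\label{po}

\begin{proposition}\label{propP}
For $\PO$ in any steady state,
\begin{align*}
\wE f(\alpha(0))&=\lambda\,\E\Big[\int_{\sigma_N}^{\tau_{-1}+T_N+\sigma_N}f(x)\,dx;\
\tau_{-1}\ge\sigma_{-1}\Big],\\
\wE f(\beta(0))&=\lambda\,\E\Big[\sum_{n=0}^N(\tau_n\wedge\sigma_n)f(\tau_{-1}+T_n)
+(\tau_N-\sigma_N)f(0);\ \tau_{-1}\ge\sigma_{-1}\Big].
\end{align*}
\end{proposition}

\begin{proof}
On $\{\psi_{-1}=1\}$, the epochs $T_{-1}$ and $T_N$ are consecutive successful
arrivals, and $\gamma(t)=T_N+\sigma_N-t$ between them. So the first formula is
Lemma \ref{dual} and \eqref{inv} with $\xi=\psi$, after shifting the index by
one. For the second, take $\xi_n=\psi_{n-1}$, so that $T^+=T_{N+1}$. Apply Lemma
\ref{path} at each $T_n$, $0\le n\le N$: the process $\beta$ equals $T_n-T_{-1}$ for a time
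$\tau_n\wedge\sigma_n$, and is then $0$ until $T_{n+1}$.
\end{proof}

\begin{corollary}\label{corP}
For $\PO$ under the renewal assumptions, $\alpha(0)\eqdist\otau+\bR$ with
independent terms, and for $u>0$
\[
\wE e^{-u\alpha(0)}=\frac{1-\E e^{-u\tau}}{u\,\E\tau}\cdot
\frac{\E[e^{-u\sigma};\tau\ge\sigma]}{1-\E[e^{-u\tau};\tau<\sigma]} .
\]
Also $\wP(\beta(0)=0)=\E(\tau-\sigma)^+/\E\tau$. Given that it is positive,
$\beta(0)$ has the law of $\bC$, and
\[
\E e^{-u\bC}=\frac{\E[e^{-u\tau};\tau\ge\sigma]}{1-\E[e^{-u\tau};\tau<\sigma]},
\qquad \wE\beta(0)=\frac{\E(\tau\wedge\sigma)}{\P(\tau\ge\sigma)} .
\]
\end{corollary}

\begin{proof}
Use Theorem \ref{main} and $\P(\otau\ge\sigma)=\E(\tau-\sigma)^+/\E\tau$.
Conditioning on $(\tau_0,\sigma_0)$ gives
$\E e^{-u\bR}=\E[e^{-u\sigma};\tau\ge\sigma]+\E[e^{-u\tau};\tau<\sigma]\,\E e^{-u\bR}$.
The same holds for $\bC$, with $e^{-u\tau}$ in the first term. Finally,
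$\E\bC=\E\tau/\P(\tau\ge\sigma)$ by Wald's identity, and
$\wE\beta(0)=\P(\otau<\sigma)\,\E\bC$.
\end{proof}

\section{The blocking system}\label{bl}
Here $\Po$ is the measure denoted by $\P^*$ in \cite{KKZ}.

\begin{proposition}\label{propB}
For $\BL$ in any steady state,
\begin{align*}
\Eo T_N\cdot\wE f(\alpha(0))&=\Eo\int_{\sigma_N}^{T_N+\sigma_N}f(x)\,dx,\\
\Eo T_N\cdot\wE f(\beta(0))&=\Eo\Big[\sum_{i=0}^{N-1}\tau_if(T_i+\Gamma)
+(T_N-\sigma_0)\big(f(T_{N-1})-f(T_{N-1}+\Gamma)\big)\Big].
\end{align*}
In particular, $\wP(\beta(0)=0)=\Eo(\tau_0-\sigma_0)^+/\Eo T_N$.
\end{proposition}

\begin{proof}
Apply \eqref{inv} with $\xi=\chi$. For $\alpha$, use Lemma \ref{dual} and
$\gamma(t)=T_N+\sigma_N-t$ on $(0,T_N]$. For $\beta$, use Lemma \ref{path} and
$T_{N-1}<\sigma_0\le T_N$. The only argument of $f$ that can vanish is
$T_{N-1}$, and it does so when $N=1$.
\end{proof}

For $t>0$ let $\arr(t)=\min\{n\ge0:T_n\ge t\}$, so that $N=\arr(\sigma_0)$. The
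renewal formulas of \cite{KKZ} are written in terms of
\begin{align*}
U(t)&=\E\,\arr(t), & V_u(t)&=\E\sum_{i=0}^{\arr(t)-1}e^{-uT_i},\\
W_u(t)&=\E e^{-uT_{\arr(t)}}, &
Q_u(t)&=\E\big[(T_{\arr(t)}-t)\,e^{-uT_{\arr(t)-1}}\big].
\end{align*}
Note that $U=V_0$.

\begin{corollary}\label{corB}
For $\BL$ under the renewal assumptions,
$\alpha(0)\eqdist\sigma+\overline{T_N}$ with independent terms. With
$c=\E T_N=\E\tau\,\E U(\sigma)$ and $u>0$,
\begin{gather*}
\wE e^{-u\alpha(0)}=\E e^{-u\sigma}\,\frac{1-\E W_u(\sigma)}{u\,c},\qquad
\wP(\beta(0)=0)=\frac{\E(\tau-\sigma)^+}{c},\\
\wE[e^{-u\beta(0)};\beta(0)>0]=
\frac{\E W_u(\sigma)\,[\E\tau\,\E V_u(\sigma)-\E Q_u(\sigma)]
+\E[e^{-u\tau}Q_u(\sigma-\tau);\tau<\sigma]}{c}.
\end{gather*}
For $u\ge0$, the functions $V_u$, $W_u$, $Q_u$ are the unique measurable solutions,
bounded on bounded sets, of
\begin{equation}\label{ren}
H(t)=z(t)+\E[e^{-u\tau}H(t-\tau);\tau<t],\qquad t>0,
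\end{equation}
with $z(t)=1$, $\ z(t)=\E[e^{-u\tau};\tau\ge t]$ and $z(t)=\E(\tau-t)^+$,
respectively.
\end{corollary}

\begin{proof}
Since $\{\arr(t)=i+1\}=\{T_i<t,\ \tau_i\ge t-T_i\}$, each of the three functions
equals
\begin{equation}\label{series}
\sum_{i\ge0}\E[e^{-uT_i}z(t-T_i);\,T_i<t]
\end{equation}
for its own bounded $z$. This sum is at most $e^t\sup z/(1-\E e^{-\tau})$, and
conditioning on $\tau_0$ shows that it solves \eqref{ren}. Conversely, iterating
\eqref{ren} $n$ times gives the first $n$ terms of \eqref{series} and a remainder
of size at most $\P(T_n<t)\sup_{(0,t]}|H|$, which tends to $0$.

The claims about $\alpha$ and $c$ are Theorem \ref{main} with $K=N$ and $\bR=\sigma_0$.
For $\beta$, note that $\E\tau\,\P(\otau\ge t)=\E(\tau-t)^+$ for $t>0$. Comparing
\eqref{YS} with \eqref{series} then gives
\[
c\,\E e^{-uY}=\E\tau\,\E V_u(\sigma),\qquad
c\,\E[e^{-uY};Y+\otau\ge S]=\E Q_u(\sigma).
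\]
As $\E e^{-u\bC}=\E W_u(\sigma)$, \eqref{B} yields
\[
c\,\wE e^{-u\beta(0)}
=\E W_u(\sigma)\,[\E\tau\,\E V_u(\sigma)-\E Q_u(\sigma)]+\E Q_u(\sigma).
\]
The atom is $\P(Y=0,\,\otau\ge S)=\E(\tau-\sigma)^+/c$. Subtract it, using
\eqref{ren} for the last $Q_u$.
\end{proof}

The fixed-point equations in \cite{KKZ} integrate over $\tau\le t$. They coincide
with \eqref{ren} for $t>0$, since the definitions give $V_u(0)=Q_u(0)=0$ and
$W_u(0)=1$.

\begin{corollary}\label{ac}
For $\BL$ under the renewal assumptions, the law of $\beta(0)$ given
$\beta(0)>0$ is absolutely continuous if and only if the law of $\tau$ is.
\end{corollary}

\begin{proof}
Suppose $\tau$ has a density. Then so does every $T_i$, $i\ge1$. Hence $Y$, $\bC$ and
the independent sum $Y+\bC$ give no mass to Lebesgue-null subsets of
$(0,\infty)$. By \eqref{B}, neither does $\beta(0)$.

Conversely, let $D\subset(0,\infty)$ be null with $\P(\tau\in D)>0$. If
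$\P(\tau\in D,\tau\ge\sigma)>0$, then $\P(\bC\in D)>0$, and so
$\wP(\beta(0)\in D)\ge\P(Y=0,\,\otau<S)\,\P(\bC\in D)>0$. Otherwise
$\tau_0<\sigma_0$ a.s.\ on $\{\tau_0\in D\}$. The term $i=1$ of \eqref{YS}, on the
event $Y+\otau\ge S$, then gives
\[
c\,\wP(\beta(0)\in D)\ge\E[(\tau_0+\tau_1-\sigma_0)^+;\tau_0\in D]
\ge\E[\tau;\tau\in D]\,\P(\tau\ge\sigma)>0.\qedhere
\]
\end{proof}

\section{Concluding discussion}\label{end}

\paragraph{Why the pushout age decomposes.}
Under $\PO$ the time since the last arrival, $\alpha(0)-\beta(0)$, has the law of
$\otau$. It is tempting to take it for the first term of $\otau+\bR$, but the
remainder $\beta(0)$ is in general neither independent of it nor distributed as
$\bR$. The proof shows that the first term is the time until the \emph{next}
arrival. The decomposition holds pathwise for $\gamma$, and passes to $\alpha$ in law.

\paragraph{What the proof uses.}
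Lemma \ref{steady} and the proof of \eqref{A} need only that the pairs
$(\tau_n,\sigma_n)$ be i.i.d., together with the stated conditions on the means
and on $\P(\tau\ge\sigma)$. So \eqref{A} remains true when $\sigma_n$ depends on
$\tau_n$. Independence within a pair first enters when $\tau_i$ is integrated out
in the proof of \eqref{B}.

\paragraph{Other policies.}
Lemma \ref{dual} does not depend on the policy, but \eqref{cut} does. Under the
mixed policies $\PO\BL(\ell)$ and $\BL\PO(\ell)$ proposed in \cite{KKZ}, the server
carries a counter across acceptances, so what follows an acceptance can depend
on the past. Theorem \ref{main} does not cover these policies.

\appendix
\section{List of symbols}
{\small
\begin{tabular}{ll}
$T_n,\ \tau_n,\ \sigma_n$ & arrival epoch, following gap and processing time of message $n$\\
$\chi_n,\ \psi_n$ & indicators of acceptance and of success\\
$\wP,\ \P,\ \Po$ & stationary law; Palm law at an arrival; Palm law at an acceptance\\
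$\alpha,\ \beta,\ \gamma$ & AoI, NAoI and forward waiting time\\
$K,\ X$ & index and epoch of the next acceptance\\
$X^-,\ \Gamma$ & distances back to the previous accepted and successful arrivals\\
$\bR,\ \bC$ & lengths of a reading interval and of a cycle\\
$(Y,S)$ & the pair defined by \eqref{YS}\\
$\overline X$ & a variable with density $\P(X>x)/\E X$
\end{tabular}
}

\end{document}
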